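\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}

\title{Prosumer Equilibria in Periodic Double Auctions\\ with Private Positions and Public Totals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a periodic double auction (PDA) in which prosumers trade with one another and with a wholesale supply curve over finitely many rounds. Manvi, Chandlekar and Subramanian proposed an equilibrium for complete information and a constant curve, and left incomplete information open. We let individual demands and supplies be private and arbitrarily correlated, while their totals and the current curve are public. Wholesale prices may be martingales. We assume integer quantities, priority tie-breaking, adequate supply and a large balancing price. Under merit order dispatch, we obtain an exact equilibrium for every prior, number of prosumers and horizon, by reducing the PDA to a one-shot game over who sets the price. The equilibrium is sequential on a finite price grid, and perfect Bayesian for continuous prices when past bids are published. It is explicit when the largest buyer is known and, for continuous prices, when demands are i.i.d.\ log-concave variables conditioned on their sum and independent of the supplies. The clearing rule matters. With continuous prices, every $k$-double auction that gives positive weight to the last ask, including the average price rule, has an instance with no Bayes--Nash equilibrium, even in randomized policies.
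\end{abstract}

\section{Introduction}

An energy retailer usually has several chances to trade before delivery. In a periodic double auction (PDA), each chance is a sealed-bid auction with one clearing price. Demand left after the last auction is bought at an expensive balancing price. A bid therefore affects both the current price and the supply that remains for later rounds.

Manvi, Chandlekar and Subramanian \cite{MCS} model a PDA among prosumers, who can both buy and sell, as a Markov game. Their main theorem states that an explicit policy is a Markov perfect Nash equilibrium (MPNE) when supply is adequate and the balancing price is large. It assumes that the wholesale curve is constant and that every prosumer knows every other prosumer's demand and supply. They name the partially observable game as future work.

We construct equilibria of that game when the market totals are public and their division among the prosumers is private. This resembles the information used by the bidding algorithm of \cite{MCS}, which takes the asks, a forecast of total demand and the broker's own demand. The main observation is that a prosumer who holds the price down pays a premium that depends on the totals but not on her own position. The dynamic game then reduces to a one-shot game over who pays this premium. Under Assumptions (A1)--(A3) of Section~\ref{sec:game}, our contributions are the following.

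\begin{enumerate}
\item For merit order dispatch, we prove this reduction for arbitrary beliefs and martingale wholesale prices, against all randomized, history-dependent, multi-bid deviations. It yields an exact equilibrium for every prior, with discrete or continuous prices. On a finite price grid it also covers all $k$-double auctions among pure buyers (Theorem~\ref{thm:main}).
\item When the largest buyer is known, we give a deterministic equilibrium for every uniform rule whose price never exceeds an uncleared ask (Corollary~\ref{cor:known}). Under complete information it replaces the policy of \cite{MCS}, which admits a profitable deviation (Section~\ref{sec:ex}).
\item For merit order dispatch with continuous prices, we give an explicit equilibrium when demands are i.i.d.\ log-concave variables conditioned on their sum and independent of the supplies (Theorem~\ref{thm:explicit}).
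\item We show that restrictions on the rule are needed. With continuous prices, a $k$-double auction with $k>0$ may have no Bayes--Nash equilibrium. One with $k<1$ may have no deterministic equilibrium under complete information once prosumers sell (Theorem~\ref{thm:neg}).
\end{enumerate}

\section{Related Work}

The closest works are \cite{MCS} and its predecessor for pure buyers \cite{MS}. Both assume complete information. We take from them the model and the shape of the policy, in which one buyer bids low and the others are served at her price.

In one-shot electricity auctions, equilibria with a single price setter go back to von der Fehr and Harbord \cite{FH}; see also \cite{FF,Yoon}. Fabra and Llobet \cite{FL} solve a one-shot auction with privately known capacities. Dynamic price competition with known capacities is studied in \cite{Dudey,MT}. Our setting combines private quantities with many rounds and a supply curve that is used up over time.

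The one-shot game that we reach is a war of attrition over the provision of a public good \cite{BN,HWW}, and Theorem~\ref{thm:explicit} uses the hazard rate method of that literature. Our limit argument for continuous prices follows the ideas of Dasgupta and Maskin \cite{DM} and Reny \cite{Reny}. It is known that discontinuities can destroy equilibrium in Bayesian auctions \cite{JSSZ}. Theorem~\ref{thm:neg} shows that this happens under a standard PDA rule.

\section{Market Clearing Mechanism}

There are $N$ prosumers and $H$ rounds. Quantities are integers, measured in the market's resolution. Bid and ask prices lie in a set $\PP$, which is either $[0,p_{\max}]$ or a finite subset containing $0$.

The \emph{position} of prosumer $b$ consists of her outstanding demand $d_b\ge0$ and supply $s_b\ge0$. The totals are $D=\sum_b d_b$ and $S=\sum_b s_b$. In each round she may place any buy bids of total quantity at most $d_b$ and any asks of total quantity at most $s_b$. There are $L$ wholesale units, with round-$h$ prices $p^h_1\le\dots\le p^h_L$ in $\PP$. We write $x$ for the number already sold, so units $x+1,\dots,L$ are on offer.

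Buy bids are ranked by decreasing price, then by decreasing quantity, then by prosumer index. Asks are ranked by increasing price. At equal prices, prosumers' asks precede wholesale units, and each group is taken in index order. These conventions differ from \cite{MCS} in two ways: the priority for prosumers replaces undercutting by $\epsilon$, and identical bids are served in order instead of sharing.

Units are matched in rank order as long as the bid is at least the ask. Let $a$ and $c$ be the prices of the last cleared ask unit and bid unit. Let $a^+$ and $r$ be the prices of the first uncleared ask unit and bid unit, with $a^+=\infty$ or $r=-\infty$ if there is none. Then $a\le c$ and $r<a^+$.

\begin{definition}\label{def:rule}
A \emph{uniform rule} selects a clearing price $\lambda\in[a,c]$ as a measurable function of the bids and asks. It is \emph{ask-respecting} if $\lambda\le a^+$ always. It is \emph{regular} if there is a function $\Lambda(a,z)\in[a,z]$, defined for $a\le z$ and nondecreasing in both arguments, such that
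\begin{equation}\label{eq:reg}
\Lambda(a,\max\{a,r\})\le\lambda\le\Lambda(a,c).
\end{equation}
\end{definition}

Two families of rules are treated in \cite{MCS}. \emph{Merit order dispatch} uses a dual price of the linear program that maximizes the area between the bid and ask curves. The \emph{$k$-double auction} sets $\lambda=ka+(1-k)c$, and $k=1/2$ gives the average clearing price rule.

\begin{lemma}
Merit order dispatch is ask-respecting and regular with $\Lambda(a,z)=z$. The $k$-double auction is regular with $\Lambda(a,z)=ka+(1-k)z$, and it is ask-respecting if $k=1$.
\end{lemma}
\begin{proof}
The matching above solves the linear program. By complementary slackness, every dual price satisfies $\max\{a,r\}\le\lambda\le\min\{c,a^+\}$. The second statement follows from $\max\{a,r\}\le c$ and $a\le a^+$.
\end{proof}

\section{The Markov Game Structure}\label{sec:game}

The initial positions are drawn from an arbitrary common prior $\mu$ on the profiles with given totals. If $b$ buys $\alpha$ units and sells $\beta$ units in a round, she pays $\lambda(\alpha-\beta)$ and her position becomes $(d_b-\alpha,s_b-\beta)$. After round $H$ she pays the balancing price $\Upsilon$ per unit of unmet demand, and unsold supply is worthless. Each prosumer minimizes her expected total cost. We use the following assumptions.

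\begin{itemize}
\item[(A1)] Initially $L\ge D$, and $\Upsilon\ge p_{\max}d_b$ for every possible demand $d_b$.
\item[(A2)] The curve $p^h$ is a finite-state Markov chain that evolves independently of positions and actions, and $\E[p^{h+1}_m\mid p^h]=p^h_m$ for all $m$.
\item[(A3)] In each round a prosumer observes her own position and the \emph{public state} $(h,p^h,x,D,S)$. She has perfect recall. She may also observe any fixed function of past bids and trades, which we call the \emph{monitoring}.
\item[(A4)] The rule is ask-respecting, or $S=0$ initially.
\end{itemize}

Assumption (A1) follows from the conditions on supply and on the balancing price used in \cite{MCS}. A constant curve satisfies (A2). Complete information is the case in which $\mu$ is a point mass and past bids are published.

\begin{definition}
A policy profile is \emph{sequentially rational} for a system of beliefs if no prosumer, at any information set, can lower her expected remaining cost by changing her policy. It is a \emph{Bayes--Nash equilibrium} if this holds in round $1$ under $\mu$.

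A sequentially rational profile is a \emph{sequential equilibrium} if the game is finite and the beliefs are limits of those induced by completely mixed profiles converging to it \cite{KW}. With published bids, it is a \emph{perfect Bayesian equilibrium} if each prosumer conditions a common belief on her own position, where the common belief starts at $\mu$, is supported on profiles compatible with the history, and follows Bayes' rule whenever that applies. Under complete information, it is an \emph{MPNE} if it depends only on the public state and the current positions.
\end{definition}

\section{Equilibria of the Markov Game}

We first treat an arbitrary prior. We then solve two cases explicitly, and finally turn to the $k$-double auction.

\subsection{Arbitrary priors}

Assume (A1)--(A4) and a regular rule. The number $u=x+D-S$ never changes during play. Call a state \emph{active} if $x<u$ and \emph{slack} otherwise. In an active state of round $h$, write $p_m=p^h_m$ and let $p_*=p_u$ be the competitive price.

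The saving of a lone buyer who moves up the curve in steps is defined by $W^H=0$ and
\begin{equation}\label{eq:dp}
W^h(x)=\max_{x\le m\le u}\big\{(m-x)(p_*-p_m)+\bar W(m)\big\},\qquad
\bar W(m)=\E[W^{h+1}(m)\mid p^h].
\end{equation}
The first term is zero when $m=x$. Clearly $W^h\ge0$ and $W^h(u)=0$.

Let $h<H$ and $p_{x+1}\le z<p_*$. Put
\[
m(z)=\max\{m:p_m\le z\},\qquad e(z)=x+D-m(z),\qquad \psi(z)=\Lambda(p_{m(z)},z).
\]
Thus $e(z)\ge u-m(z)\ge1$ is the demand that wholesale supply cannot cover at price $z$. For a demand $d$, put $v_d=x+D-d$ and
\begin{align*}
F_d(z)&=d\,(p_*-\psi(z)),\qquad K(z)=e(z)(p_*-\psi(z))-\bar W(m(z)),\\
V_d(z)&=F_d(z)-K(z)=(m(z)-v_d)(p_*-\psi(z))+\bar W(m(z)).
\end{align*}
At $z=p_*$, set $\psi=p_*$ and $F_d=K=V_d=0$. The function $\psi$ is nondecreasing, and $\psi(z)=z$ at wholesale prices. The premium $K$ depends only on the public state.

A price $z\in\PP$ is \emph{admissible} for demand $d$ if $\ell_d\le z\le p_*$, where $\ell_d=p_{\min\{v_d+1,u\}}$ for $h<H$ and $\ell_d=p_*$ for $h=H$. An admissible $z<p_*$ satisfies $m(z)>v_d$. Note that $\ell_0=p_*$.

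\begin{lemma}\label{lem:basic}
In an active state with $h<H$, the following hold.
\begin{enumerate}
\item $\bar W(m)\le\bar W(m')+(m'-m)(p_*-p_{m+1})$ whenever $m<u$ and $m\le m'\le u$.
\item $K>0$ on $[p_{x+1},p_*)$, and $0\le V_d\le F_d$ at admissible prices.
\item The maximum of $V_D$ over admissible prices is $W^h(x)$, and a wholesale price attains it.
\item If $\Lambda(a,z)=z$, then $K$ is nonincreasing and right-continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We show $W^h(m)\le W^h(m+1)+p^h_u-p^h_{m+1}$ by backward induction. It is clear at $H$. If it holds at $h+1$, then (A2) gives
\begin{equation}\label{eq:step}
\bar W(m)\le\bar W(m+1)+p_*-p_{m+1}.
\end{equation}
Let $j$ attain $W^h(m)$. If $j>m$, using the same $j$ for $W^h(m+1)$ loses $p_*-p_j\le p_*-p_{m+1}$. If $j=m$, use \eqref{eq:step} and $\bar W(m+1)\le W^h(m+1)$. This completes the induction, and summing \eqref{eq:step} proves (1).

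(2) For $m=m(z)$, part (1) gives $\bar W(m)\le(u-m)(p_*-p_{m+1})<e(z)(p_*-\psi(z))$. Also $V_d\ge0$ when $m(z)>v_d$.

(3) We have $V_D(z)\le W^h(x)$ because $\psi(z)\ge p_{m(z)}$. Let $m$ be the largest maximizer in \eqref{eq:dp}. If $m=u$, then $W^h(x)=0=V_D(p_*)$. Otherwise \eqref{eq:step} forces $m>x$ and $p_{m+1}>p_m$, so $V_D(p_m)=W^h(x)$.

(4) Between wholesale prices, $K$ has slope $-e(z)$. It is right-continuous by definition, and its jumps are downward by (1) and (2).
\end{proof}

\paragraph{The equilibrium policy.} A policy is \emph{standard} if it always acts as follows.
\begin{itemize}
\item In an active state, it offers all of $s_b$ at $p_*$ and places one bid for all of $d_b$ at an admissible, possibly random, price $z_b$. If $d_b=D$, this price maximizes $V_D$.
\item In a slack state, it offers all of $s_b$ and bids for all of $d_b$ at price $0$.
\end{itemize}
Among the prosumers with positive demand, call the one whose bid ranks last the \emph{volunteer}. Her price is $Z=\min_b z_b$. The \emph{volunteer game} is the one-shot game in which each prosumer chooses an admissible price and receives
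\begin{equation}\label{eq:U}
U_b=F_{d_b}(Z)-K(Z)\,\mathbf 1\{b\text{ is the volunteer}\}.
\end{equation}
By Lemma~\ref{lem:basic}(2) and the monotonicity of $F_d$, we always have $U_b\ge V_{d_b}(z_b)\ge0$.

Slack states are simple. They remain slack, and standard play meets all demand at cost zero because $S\ge D$. Against standard opponents no policy has negative cost, because no opponent buys at a positive price.

In an active state, define the \emph{gain} of $b$ as $\Gamma_b=p_*(d_b-s_b)-(\text{her cost from round $h$ on})$. If her net purchase in this round is $n=\alpha-\beta$ and her new position is $(d',s')$, then
\[
\Gamma_b=(p_*-\lambda)n+\Gamma',\qquad \Gamma'=p_*(d'-s')-(\text{her cost after round }h).
\]
The first term is zero if nothing trades. If $h<H$ and the next state is active, (A2) shows that $\E\Gamma'$ is her expected gain at round $h+1$. In the next two lemmas, expectations are conditional on all positions, the history and the actions of round $h$.

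\begin{lemma}\label{lem:path}
If all policies are standard, then $\E\Gamma_b=U_b$ in every active state. If $Z=p_*$, all positions are cleared in that round. If $Z<p_*$, the next state is active and only the volunteer has demand left.
\end{lemma}
\begin{proof}
Suppose $Z=p_*$, as is always the case in round $H$. All $D=S+u-x$ bid units clear, against all prosumer supply and the wholesale units up to $u$. The price is $p_*$, so all gains are zero.

Suppose $Z<p_*$. By admissibility, the wholesale units up to $m(Z)$ serve all other buyers and part, but not all, of the volunteer's bid. No prosumer sells. Hence $a=p_{m(Z)}$ and $c=r=Z$, and \eqref{eq:reg} gives $\lambda=\psi(Z)$. By backward induction, the expected later gain is zero for those without demand. For the volunteer it is $\bar W(m(Z))$, by Lemma~\ref{lem:basic}(3) or $W^H=0$. This gives \eqref{eq:U}.
\end{proof}

\paragraph{Equilibrium analysis.} A deviating prosumer may split her bids, hold back demand, sell early or try to mislead the others. The next lemma bounds the gain from any such plan by the payoff of a single admissible bid. That bid is chosen without knowing the opponents' positions.

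\begin{lemma}\label{lem:dev}
Let the opponents of $b$ use standard policies. For every action of $b$ in an active state there is an admissible price $z$, depending only on that action, her position and the public state, such that
\[
\E\Gamma_b\le U_b(z,z_{-b})
\]
for all opposing positions, all admissible opposing prices $z_{-b}$ and all later behavior of $b$.
\end{lemma}
\begin{proof}
Write $d=d_b$ and $v=v_d$. Let $O(t)$ count the wholesale units and the units of $b$ offered at prices at most $t$. Let $B(t)$ count the units for which $b$ bids more than $t$. Let $z^0$ be the least $t\in[0,p_*)$ with
\begin{equation}\label{eq:cover}
O(t)\ge D-d+B(t),
\end{equation}
and let $z^0=p_*$ if there is none. The function $O-B$ is nondecreasing and right-continuous, and it jumps only in $\PP$. So $z^0$ is well defined and lies in $\PP$. We take $z=\max\{z^0,\ell_d\}$.

We use backward induction. Let $m$ be the number of wholesale units sold by the end of this round. If $h<H$ and $m<u$, the lemma at round $h+1$ and (A2) give
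\begin{equation}\label{eq:cont}
\E\Gamma'\le d'(p_*-p_{m+1}),\qquad\text{and}\qquad \E\Gamma'\le\bar W(m)\ \text{ if no opponent has demand left}.
\end{equation}
Indeed, in round $h+1$ we have $U_b\le F_{d'}(Z)\le d'(p^{h+1}_u-p^{h+1}_{m+1})$, and a lone buyer has $U_b\le W^{h+1}(m)$. Also, if $\lambda>p_*$ then no opponent buys, so $n\ge0$. Therefore
\begin{equation}\label{eq:now}
(p_*-\lambda)n\le(p_*-\lambda_0)\alpha\qquad\text{for every }\lambda_0\le\min\{\lambda,p_*\}.
\end{equation}

\emph{Case 1: there is trade and $a\ge p_*$.} By \eqref{eq:now}, the current term is at most zero. If $m<u$, then $p_{m+1}=p_*$. So $\E\Gamma'\le0$, by \eqref{eq:cont} when $h<H$ and by $\Upsilon\ge p_*$ when $h=H$. If $m\ge u$, then all opposing supply has been sold, since it ranks ahead of unit $u$. The new state is slack, so $d'\le s'$. Later costs are nonnegative, so $\Gamma'\le0$. In both cases $\E\Gamma_b\le0\le U_b$.

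In the remaining cases no opponent sells, $m<u$, and $r<a^+\le p_{m+1}\le p_*$.

\emph{Case 2: $h=H$.} The opponents bid $p_*>r$ and are fully served. Since $m<u$, some demand is unmet, so $d'\ge1$. By \eqref{eq:now} and (A1), $\Gamma_b\le p_*\alpha+p_*d'-\Upsilon\le0$.

\emph{Case 3: $h<H$ and some opponent is not fully served.} Let $y$ be the price of the last-ranked opposing bid. That bid is not fully served, so $y\le r<p_{m+1}$. As $y$ is admissible, $x<m(y)\le m$. Hence $a\ge p_{m(y)}$, and \eqref{eq:reg} gives $\lambda\ge\psi(y)$. By \eqref{eq:cont} and \eqref{eq:now},
\[
\E\Gamma_b\le\alpha(p_*-\psi(y))+(d-\alpha)(p_*-p_{m+1})\le F_d(y).
\]
It remains to show that $b$ is not the volunteer when she bids $z$, for then $U_b=F_d(y)$. This is clear if $y<z$. Suppose $y\ge z$. Then \eqref{eq:cover} holds at $z^0\le y$. If all bids of $b$ ranked ahead of that opposing bid had prices above $z^0$, it would be fully served. So one of them has price at most $z^0$. This forces its price to equal $y=z=z^0$. A bid for all $d$ units at this price ranks at least as high, as required.

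In the last two cases $h<H$ and all opponents are fully served. The volume is then $Q=D-d+\alpha$, we have $n=m-v$, and
\begin{equation}\label{eq:alone}
\E\Gamma_b\le(m-v)(p_*-\lambda)+\bar W(m).
\end{equation}
It suffices to bound this by $V_d(z)$.

\emph{Case 4: $m>v$.} Put $t=\max\{a,r\}<p_*$. We claim that $z^0=t$. At $t$ we have $O(t)\ge Q$ and $B(t)\le\alpha$, so \eqref{eq:cover} holds. For $t'<a$ we have $O(t')<Q$ and $B(t')\ge\alpha$. For $a\le t'<r$ we have $O(t')\le Q$ and $B(t')>\alpha$. So \eqref{eq:cover} fails below $t$, which proves the claim. Since $t\ge p_m\ge\ell_d$, we get $z=t$.

If $m=m(t)$, then $\lambda\ge\psi(t)$ by \eqref{eq:reg}, and \eqref{eq:alone} is at most $V_d(t)$. If $m<m(t)$, then $p_{m+1}\le t$. Together with $a\le p_{m+1}$ and $r<p_{m+1}$, this gives $t=a=p_{m+1}$. So $\lambda\ge t=\psi(t)$, and Lemma~\ref{lem:basic}(1) with $m'=m(t)$ again bounds \eqref{eq:alone} by $V_d(t)$.

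\emph{Case 5: $m\le v$.} If $m<v$, then $b$ has sold a unit, so $\lambda\le p_{m+1}$ by (A4). Thus the first term of \eqref{eq:alone} is at most $-(v-m)(p_*-p_{m+1})$, which is also true if $m=v$. Lemma~\ref{lem:basic}(1) gives $\E\Gamma_b\le\bar W(\min\{v,u\})$.

If $\ell_d=p_*$, this bound is zero, by the same lemma. Otherwise $v<u$ and $p_{m+1}\le p_{v+1}=\ell_d<p_*$. Since $O(p_{m+1})\ge Q$ and $B(p_{m+1})\le\alpha$, we have $z^0\le p_{m+1}$, and so $z=\ell_d$. Finally $\bar W(v)\le V_d(\ell_d)$, by Lemma~\ref{lem:basic}(1) with $m'=m(\ell_d)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4) and a regular rule. The following hold for all $N$, $H$ and $\mu$.
\begin{enumerate}
\item Fix any monitoring and any system of beliefs. A standard profile is sequentially rational if, at every active information set, the bid price is a best reply in the volunteer game.
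\item If $\PP$ is finite, then under any monitoring some standard profile is a sequential equilibrium.
\item Let $\PP=[0,p_{\max}]$ and $\Lambda(a,z)=z$, as in merit order dispatch. Under any monitoring, some standard profile is a Bayes--Nash equilibrium. If past bids are published, some standard profile is a perfect Bayesian equilibrium.
\end{enumerate}
In these equilibria all demand is met inside the auction, and at most one prosumer has demand left after round $1$.
\end{theorem}
\begin{proof}
\textbf{Statement 1.} Slack states were treated above. At an active information set, Lemma~\ref{lem:path} shows that the prescribed policy earns the expected value of $U_b$. By Lemma~\ref{lem:dev}, any other action, followed by any later behavior, earns at most the expected value of $U_b(z,z_{-b})$. The price $z$ is the same at all histories in the information set, so this is no more than a best reply earns. Randomized deviations are averages of these. The last sentence of the theorem follows from Lemma~\ref{lem:path} and the discussion of slack states.

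\textbf{Statement 2.} We build the profile forward in time. Given the policies before round $h$, mix each with the uniform distribution on feasible actions, using weight $\delta$. The resulting round-$h$ beliefs are bounded rational functions of $\delta$, so they converge as $\delta\to0$. Use the limits as beliefs. Treat each active information set of round $h$ as a player who chooses an admissible price and receives the expected value of $U_b$. This finite game has a mixed Nash equilibrium, which we use in round $h$. A prosumer with $d_b=D$ then maximizes $V_D$, so the profile is standard. Statement 1 applies.

\textbf{Statement 3.} We first show that the volunteer game has a mixed equilibrium under any common belief $\nu$. A \emph{type} $\theta$ is a prosumer together with a position that has probability $\nu(\theta)>0$. Take equilibria $\sigma^i$ on finite price grids that contain $p_*$ and whose mesh tends to zero. Let $g^i_\theta$ be the equilibrium payoffs. Pass to a subsequence on which every type's strategy converges weakly, and call the limit $\sigma$.

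Fix a type with demand $d$, an admissible $z<p_*$, and $\eta>0$ with $z+2\eta\le p_*$. Let $y$ be the lowest opposing price, with $y=p_*$ if there is none. For large $i$, the grid contains a point $z^i\in[z+\eta,z+2\eta]$. Since $K$ is nonincreasing, $V_d(z^i)\ge V_d(z)-2\eta d$. Bidding $z^i$ therefore earns at least
\[
\chi(y)=\begin{cases}F_d(y),&y<z+\eta,\\ V_d(z)-2\eta d,&y\ge z+\eta.\end{cases}
\]
Because $F_d(z+\eta)\ge V_d(z)-\eta d$, the function $\chi$ is lower semicontinuous, and $\chi(y)\ge U_b(z,z_{-b})-2\eta d$. Letting $i\to\infty$ and then $\eta\to0$ gives $\liminf_i g^i_\theta\ge U_\theta(z,\sigma)$, where $U_\theta$ denotes the type's expected payoff. The same holds for $z=p_*$, whose payoff $F_d(y)$ is continuous.

The sum $\sum_bU_b=D(p_*-Z)-K(Z)$ is upper semicontinuous by Lemma~\ref{lem:basic}(4). Hence
\[
\sum_\theta\nu(\theta)\sup_zU_\theta(z,\sigma)\le\limsup_i\sum_\theta\nu(\theta)g^i_\theta\le\sum_\theta\nu(\theta)U_\theta(\sigma).
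\]
So every type best responds under $\sigma$.

For a Bayes--Nash equilibrium, play $\sigma$ for $\nu=\mu$ in round $1$ and any standard profile afterwards. The argument for Statement 1 applies in round $1$.

With published bids, let the common belief be $\mu$ conditioned on the initial profiles under which all past bids were feasible. Only finitely many volunteer games arise in this way. Fix an equilibrium of each and play it. After any history, standard bids and asks add up to $D$ and $S$, so only one profile remains feasible once they are seen. The beliefs thus follow Bayes' rule whenever it applies, and Statement 1 finishes the proof.
\end{proof}

For finite $\PP$, some sequential equilibrium exists by \cite{KW}, and the content of Statement 2 is its form. For continuous prices, existence itself depends on the rule, as Theorem~\ref{thm:neg} will show.

\subsection{Known largest buyer}

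In an active state, let $\phi$ be a prosumer with the largest demand, chosen by a fixed convention. For $h<H$, let $m^*$ be the largest maximizer of
\[
(m-v_{d_\phi})(p_*-p_m)+\bar W(m)\qquad\text{over }\min\{v_{d_\phi}+1,u\}\le m\le u.
\]
For $h=H$, let $m^*=u$. Consider the standard profile with
\begin{equation}\label{eq:known}
z_\phi=p_{m^*},\qquad z_b=p_*\quad(b\ne\phi).
\end{equation}

\begin{corollary}\label{cor:known}
Assume (A1)--(A4) and any uniform rule, regular or not. Under complete information, \eqref{eq:known} is a deterministic MPNE. If one prosumer $\phi$ has the largest demand throughout the support of $\mu$, then \eqref{eq:known} also gives the play of a Bayes--Nash equilibrium with private positions.
\end{corollary}
\begin{proof}
Take $\Lambda(a,z)=a$. Every uniform rule satisfies the left inequality in \eqref{eq:reg}, which is the only one used in Lemma~\ref{lem:dev}. Lemma~\ref{lem:path} uses the right inequality only to determine the price. Here $Z$ is a wholesale price, so $a=c=Z$ determines it.

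As in Lemma~\ref{lem:basic}(3), $z_\phi$ maximizes $V_{d_\phi}$, so $\phi$ best responds. Any other prosumer, with demand $d\le d_\phi$, earns $F_d(z_\phi)$ unless she becomes the volunteer at some $z\le z_\phi$. Such a price is also admissible for $\phi$. Hence
\[
d\,(z_\phi-\psi(z))\le d_\phi(z_\phi-\psi(z))\le K(z)-K(z_\phi)\le K(z),
\]
which says that $V_d(z)\le F_d(z_\phi)$. So \eqref{eq:known} is an equilibrium of the volunteer game at each profile of positions. The argument for Theorem~\ref{thm:main}(1) gives the first claim.

For the second claim, note that $z_\phi$ depends only on $d_\phi$ and the public state. Use \eqref{eq:known} in round $1$. In later active states, let a lone buyer follow \eqref{eq:known} and let everyone else bid $p_*$. The same argument applies in round $1$.
\end{proof}

\subsection{Log-concave demands}

We next solve a case in which nobody need know who is largest. Let $N,H\ge2$, and let the initial state be active with $p_1<p_*$. Suppose that the demands are i.i.d.\ with a log-concave mass function $f$, conditioned on having sum $D$, and are independent of the supplies. Log-concavity means that the support is an integer interval and $f(i)^2\ge f(i-1)f(i+1)$. Poisson, binomial and uniform laws qualify. The possible demands form an interval $\{d^-,\dots,d^+\}$.

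Take $\Lambda(a,z)=z$. For $z\in[p_1,p_*]$, put $\hat V_d(z)=\max_{z\le y\le p_*}V_d(y)$. The function $V_d$ is piecewise linear and right-continuous, and it only jumps upward. So $\hat V_d$ is continuous, piecewise linear and nonincreasing, and $V_d\le\hat V_d\le F_d$. Using right derivatives, define
\[
\rho_d(z)=-\hat V_d'(z)/K(z)\qquad(z<p_*).
\]

Each prosumer privately draws an \emph{index} $t_b$ uniformly from $(d_b-1,d_b]$. Let
\[
A_d(t)=\Pr\big(\max_{j\ne b}t_j\le t\mid d_b=d\big).
\]
Set $\tau_{d^+}=p_1$. For $d=d^+,\dots,d^-$ and $t\in[d-1,d]$, define
\begin{equation}\label{eq:zeta}
\zeta_d(t)=\sup\Big\{z\in[\tau_d,p_*]:\int_{\tau_d}^z\rho_d\le\ln\frac{A_d(d)}{A_d(t)}\Big\},\qquad \tau_{d-1}=\zeta_d(d-1),
\end{equation}
with $\zeta_d(t)=p_*$ if $A_d(t)=0$. Write $\zeta(t)=\zeta_{\lceil t\rceil}(t)$. This function is nonincreasing, so larger buyers bid weakly lower.

\begin{theorem}\label{thm:explicit}
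In the setting of Theorem~\ref{thm:main}(3) with the prior above, the bids $z_b=\zeta(t_b)$ form an equilibrium of the first volunteer game. They can therefore serve as the first-round bids of the equilibria in that theorem.
\end{theorem}
\begin{proof}
\emph{The rates.} If $\rho_d(z)>0$, then $\hat V_d=V_d$ on some interval $[z,z+\epsilon)$. Since $V_{d+1}=V_d+(p_*-z)$, the same holds there for $d+1$, with a steeper slope. Hence $\rho_d$ is nondecreasing in $d$.

Below $\ell_d$ the function $V_d$ is nondecreasing, so $\rho_d=0$ there and $\zeta_d$ is admissible. If $\zeta_d(t)<p_*$, then points with $\rho_d>0$ approach it from the right. Thus $V_d=\hat V_d$ at every price $\zeta_d(t)$.

\emph{The beliefs.} We use Efron's theorem \cite{Efron}; see \cite[Theorem 6.1 and Remark 6.2]{SW}. It states that, for independent log-concave integer variables $X_j$ and a bounded coordinatewise nondecreasing function $g$, the value $\E[g(X)\mid\sum_jX_j=T]$ is nondecreasing in $T$.

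Put $\omega_t(i)=\min\{1,\max\{0,t-i+1\}\}$, which is log-concave in $i$. For $t'<t$ and $A_d(t)>0$,
\[
\frac{A_d(t')}{A_d(t)}=\E\Big[\prod_{j=1}^{N-1}\frac{\omega_{t'}(X_j)}{\omega_t(X_j)}\ \Big|\ \sum_jX_j=D-d\Big],
\]
where the $X_j$ are i.i.d.\ with mass proportional to $f\omega_t$. The product is coordinatewise nonincreasing. So the ratio is nondecreasing in $d$. Taking $t=d^+$ shows that $A_d(t')$ is also nondecreasing in $d$.

\emph{Optimality.} Fill in the jumps of the graph of $\zeta$. This gives a continuous path from $(t,z)=(d^+,p_1)$ to $(d^--1,p_*)$, along which $t$ falls and $z$ rises. Parametrize it by $z-t$, so that both coordinates are Lipschitz. Call the part from $(j,\tau_j)$ to $(j-1,\tau_{j-1})$ \emph{portion $j$}. On portion $j$, as long as $z<p_*$, equation \eqref{eq:zeta} gives $A_j(t)=A_j(j)\exp(-\int_{\tau_j}^z\rho_j)$. That is, $-\dd A_j=A_j\rho_j\,\dd z$. The two monotonicity facts above then yield, on portion $j$ for $z<p_*$,
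\begin{equation}\label{eq:haz}
-\dd A_d\ge A_d\rho_d\,\dd z\quad(d\le j),\qquad -\dd A_d\le A_d\rho_d\,\dd z\quad(d\ge j).
\end{equation}
These also hold where $A_j=0$, since there $t=j$ is constant and $A_d=0$ for $d\le j$.

Along the path, define
\[
\Phi_d(t,z)=\int_t^{d^+}F_d(\zeta(t'))\,\dd A_d(t')+A_d(t)\hat V_d(z).
\]
Let $\kappa=F_d-\hat V_d\ge0$. It equals $K$ wherever $\rho_d>0$. Hence $\dd\Phi_d=\kappa\,(-\dd A_d-A_d\rho_d\,\dd z)$ for $z<p_*$, and $\Phi_d$ is constant where $z=p_*$. By \eqref{eq:haz}, $\Phi_d$ is nondecreasing before portion $d$, constant on it, and nonincreasing after it.

An admissible bid $z$ earns at most $\Phi_d(t,z)$, where $t$ is the least index with $(t,z)$ on the path. This is because opponents with indices above $t$ bid at most $z$, and those with indices below $t$ bid more.

Finally, ties for a lowest price below $p_*$ have probability zero. To see this, let the prosumer with the highest index have demand $d$. By \eqref{eq:haz}, $A_d$ is constant on every stretch of constant price within the portions $j\le d$. So the second highest index almost surely does not give the same price. The prescribed bid thus earns $\Phi_d(t,\zeta_d(t))=\max\Phi_d$ for almost every $t\in(d-1,d]$.
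\end{proof}

\subsection{The $k$-double auction}

In \cite{MCS}, one policy is proposed for all uniform rules. The next theorem shows that neither Theorem~\ref{thm:main}(3) nor Corollary~\ref{cor:known} extends to all of them.

\begin{theorem}\label{thm:neg}
Consider the $k$-double auction with $\PP=[0,1]$.
\begin{enumerate}
\item If $k>0$, some two-round market with a constant curve and $S=0$ satisfies (A1)--(A4) and has no Bayes--Nash equilibrium, even in randomized policies.
\item If $k<1$, some three-round market with a constant curve and complete information satisfies (A1)--(A3) and has no deterministic Nash equilibrium.
\end{enumerate}
Hence, with continuous prices, all markets of pure buyers satisfying (A1)--(A3) have a Bayes--Nash equilibrium if and only if $k=0$.
\end{theorem}
\begin{proof}
\textbf{Statement 1.} Fix an integer $M>8/k$, and let $N=3\cdot2^M$. The wholesale prices are $0,0,0,1$, and $\Upsilon=4$. A uniformly random pair of prosumers need two units each, and the others need nothing. Probabilities concerning $b$ are conditional on her being in the pair. Suppose that an equilibrium exists.

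Let $g_b=(1-\lambda)\alpha_b$ be the first-round \emph{score}, where $\alpha_b$ is the number of units that $b$ wins. After any first action, $b$ can secure a cost of at most $2-g_b$ by bidding $1$ in round $2$. On the other hand, the two costs always sum to at least $4-\sum_bg_b$. Indeed, any remaining demand is either all bought at price $1$ or causes a balancing payment of at least $4$. So each equilibrium cost equals $2-\E g_b$, and first-round play is an equilibrium for the scores.

Write $y_b\ge z_b$ for the prices that $b$ bids for her two units, using $-1$ for a missing bid. If both buyers have $z=1$, both scores are zero. Otherwise the top three bid units, or all if there are fewer, clear at price $(1-k)c$. Each unit won then scores at least $k$.

At most one prosumer has $\Pr(z_b=1)>0$. If there were two, one could replace these actions by a bid for two units at $1-\delta$. This loses nothing against $z_j<1-\delta$ and gains at least $k$ against $z_j=1$. It is profitable for small $\delta$.

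Put $T_0=N$ and $T_l=\sum_b\Pr(z_b\ge l/M)$ for $1\le l\le M$. Then $T_M\le1$. Some $l<M$ has $T_l\ge2T_{l+1}+2$, since otherwise $N+2<3\cdot2^M$. Let $I=[l/M,(l+1)/M)$, with $-1$ added if $l=0$. Put $w_b=\Pr(z_b\in I)$ and $w=\sum_bw_b$. Then $w\ge T_l/2+1\ge2$, so everyone meets an opponent with $z\in I$ with positive probability.

If $k<1$ and $l\ge1$, then almost surely
\begin{equation}\label{eq:low}
z_j<l/M\quad\Longrightarrow\quad 0\le y_j<l/M.
\end{equation}
Indeed, placing no bid scores zero, while bidding $0$ for two units scores at least $k$. If $z_j<l/M\le y_j$, one bid for two units at $\max\{z_j,0\}$ wins at least as many units at no higher price. The price is strictly lower against an opponent with $z\in I$.

Let $\gamma=(l+1)/M-\delta$ for a small $\delta>0$. Consider the following deviation by $b$: whenever $z_b\in I$, she raises each unit price below $\gamma$ to $\gamma$. Against an opponent $j$, it has three properties.
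\begin{itemize}
\item She never wins fewer units. If $z_b,z_j\in I$ are both below $\gamma$, she now wins two. In that event, at least one of $b$ and $j$ gains a unit by her own deviation.
\item The last cleared bid is unchanged or becomes at most $\gamma$. So if $l=0$ or $z_j\ge l/M$, she loses at most $2/M$ on the units that she already won.
\item If $l\ge1$ and $z_j<l/M$, her score is unchanged. For $k<1$, the last cleared bid remains $y_j$ by \eqref{eq:low}. For $k=1$, the price remains $0$.
\end{itemize}
Sum the expected changes in score over $b$, multiply by $N-1$, and let $\delta\to0$. The lower limit is at least
\[
k\sum_{b<j}w_bw_j-\frac2M\,wT_l\ \ge\ \frac{k\,w(w-1)}2-\frac2M\,wT_l\ \ge\ wT_l\Big(\frac k4-\frac2M\Big)>0.
\]
So some prosumer has a profitable deviation, which is a contradiction.

\textbf{Statement 2.} The wholesale prices are $0,1,1$, and $\Upsilon=2$. Prosumer $1$ has position $(2,1)$ and prosumer $2$ has position $(1,0)$. Suppose that a deterministic equilibrium exists, and let $g_b$ be $1$ minus the cost of $b$. Let $\lambda_1$ be the price paid for the first wholesale unit, or $0$ if it is never sold. Either a second wholesale unit is sold or some demand is unmet, so $g_1+g_2\le1-\lambda_1$. Also $g_2\ge0$.

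Let $y$ be the first-round bid of prosumer $2$, with $y=0$ if there is none. If $y=1$, prosumer $1$ can ask $0$ without bidding and so sell at $1-k$. She then buys one unit at $0$ and one at $1$ in the next two rounds. Thus $g_1\ge1-k$. If $y<1$, she can bid just above $y$ for one unit, and then clear her remaining position at no cost by bidding $1$ and asking $0$. Thus $g_1\ge1-(1-k)y$. In both cases $g_1>0$, so $g_2<1$ and $\lambda_1<1$.

The first wholesale unit is sold in round $1$, since otherwise prosumer $2$ could get a unit by bidding $0$. Prosumer $2$ gets nothing in that round, since $g_2=1-\lambda_1$ would force $g_1\le0$. Hence $y<1$. Prosumer $1$ buys one unit net and can clear what remains at no cost, so $g_1=1-\lambda_1$ and $g_2=0$.

If the last cleared bid were below $1$, prosumer $2$ could outbid it and gain. So it equals $1$, and $\lambda_1\ge1-k$. Then $g_1\le k<1-(1-k)y$, which is a contradiction.

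The final claim follows from Statement 1 and Theorem~\ref{thm:main}(3), since $\Lambda(a,z)=z$ when $k=0$.
\end{proof}

\section{Worked Examples}\label{sec:ex}

\paragraph{Complete information.} Let $H=2$. The constant curve has nine units at price $1$, one at price $9$ and ten at price $10$. Two prosumers have demands $10$ and $1$ and no supply.

The policy of \cite{MCS} tells the large buyer to bid $9$, one ask below the competitive price, and the small buyer to bid $p_{\max}$. The large buyer then pays $9\cdot9+10=91$. If she instead bids $1$, as \eqref{eq:known} prescribes, she pays $8\cdot1+2\cdot10=28$. In each of these auctions the last cleared bid equals the last cleared ask, and tie-breaking plays no role. So Theorem 1 of \cite{MCS} does not hold as stated, under any uniform rule. The opening price has to take account of the gaps between asks, as \eqref{eq:known} does.

\paragraph{Private information.} Take the market of Theorem~\ref{thm:neg}(1) for $k=1/2$. It has no equilibrium under the average clearing price rule. Under merit order dispatch, $F_2(z)=2(1-z)$ and $V_2(z)=1-z$. Against an opponent who bids uniformly on $[0,1]$, every bid $z$ earns
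\[
\int_0^z2(1-y)\,\dd y+(1-z)^2=1.
\]
By Theorem~\ref{thm:main}, it is therefore an equilibrium for each buyer to bid for both units at a uniformly random price. The lower bidder then buys her second unit in round $2$.

\section{Conclusion}

Under merit order dispatch and Assumptions (A1)--(A3), an exact equilibrium of the PDA requires neither knowledge of the other prosumers' positions nor a constant supply curve. A one-dimensional dynamic program and a one-shot volunteer game determine the bids. Under the average clearing price rule with continuous prices, an equilibrium may fail to exist. We have not treated inadequate supply, or uncertainty about the totals or the current curve. Such uncertainty makes the premium $K$ unknown to the prosumers, and the proof of Lemma~\ref{lem:dev} no longer applies.

\end{document}
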